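# Variance Reduction under Biased Sampling: SAGA Is Robust, SAG Is Not, and Convex Components Are Essential

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast rates of variance-reduced methods are usually proved for indices drawn from an exactly specified distribution. We study what survives when each sampling probability carries a relative error of up to $\eta$, chosen by an adversary who knows the functions and the past. For $N$ convex components and condition number $\kappa$, unmodified SAGA keeps its $\tilde O(N+\kappa)$ complexity under a constant bias. SAG has complexity $\tilde O(N+\kappa+\eta^2N\kappa)$, and the last term is necessary, so a constant bias reduces it to the speed of the deterministic IAG method. If only the average is strongly convex, no algorithm is robust: the optimal complexity is $\tilde\Theta(N+N\sqrt{\eta\kappa})$ for $\eta\ge N^{-1/2}$. For non-convex objectives we prove a lower bound of $\tilde\Omega(\eta N/\varepsilon^2)$. In both cases, a one-percent bias removes the entire polynomial advantage over full-gradient methods.

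## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

with $L$-smooth components $f_i$. Unless stated otherwise, $f$ is $\mu$-strongly convex, with minimizer $x^*$, optimal value $f^*$ and condition number $\kappa=L/\mu$.

**Two Kinds of Guarantees.** For convex components and I.I.D. uniform indices, SAG (Schmidt et al., 2017) and SAGA (Defazio et al., 2014) need $\tilde O(N+\kappa)$ iterations. Zhu, Heath and Mitra (2026) recently gave one proof for SAG, SAGA and IAG, which uses only that no component stays unvisited for long. It yields $\tilde O(N\kappa)$ iterations with high probability.

They conjecture that the gap between these rates is the cost of a high-probability statement. However, Markov's inequality turns the classical results into high-probability bounds of order $(N+\kappa)\log(1/(\varepsilon\delta))$. The guarantees differ in another way: the classical ones need exact sampling probabilities, while the new one tolerates errors in them. Such errors are to be expected whenever the indices come from a network or a pool of clients. This raises our question.

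*Does the speed-up from variance reduction survive when the sampling is only approximately uniform?*

We let every conditional sampling probability vary adversarially within $(1\pm\eta)/N$. The table lists the number of draws needed, without logarithmic factors. Here $r_0$ is the initial gap.

| Problem | Method | I.I.D. (known upper bound) | Bias $\eta\le 1/10$ (this paper) |
|---|---|---|---|
| Convex $f_i$ | SAGA | $N+\kappa$ | $N+\kappa$ |
| Convex $f_i$ | SAG | $N+\kappa$ | $N+\kappa+\eta^2N\kappa$, last term necessary |
| Convex $f_i$ | best | $N+\sqrt{N\kappa}$ | $N+\sqrt{N\kappa}$ |
| Smooth $f_i$ | best | $N+N^{3/4}\sqrt\kappa$ | $N+N\sqrt{\eta\kappa}$ for $\eta\ge N^{-1/2}$, tight |
| Non-convex $f$ | best | $N+\sqrt N Lr_0/\varepsilon^2$ | at least $\eta NLr_0/\varepsilon^2$ |

Our **contributions** are as follows.

• **SAGA Does Not Need Unbiasedness.** Theorem 3.4 gives the classical rate, with a step-size of order $1/L$, under any adaptive bias of up to ten percent. The proof uses a Lyapunov function with a negative quadratic term.

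• **A Separation of SAG from SAGA.** The stable step-size of SAG falls to order $1/(L\eta^2N)$ (Theorems 3.4 and 3.5). At constant bias, the $\tilde O(N\kappa)$ bound of Zhu et al. is therefore tight for SAG, even on convex quadratics.

• **An Impossibility Result for All Algorithms.** Our main result, Theorem 4.3, concerns the function class of Zhu et al., in which components may be non-convex. Every algorithm needs $\tilde\Omega(N\sqrt{\eta\kappa})$ draws. Theorem 4.5 is the analogue for non-convex objectives.

**More Related Work.** Qian et al. (2019) analyze SAGA under arbitrary but fixed and known distributions. Morin and Giselsson (2019) and Driggs et al. (2022) study biased *estimators* under exact sampling. Even (2023) treats Markov sampling, with bounds governed by hitting times, and Powell and Lyu (2024) treat general recurrent sampling.

SDCA and MISO improve a merit function at every step, which makes them tolerant of varying probabilities (Csiba et al., 2015; Latafat et al., 2022). The existence of *some* robust method for convex components is thus unsurprising, but that argument does not apply to SAG or SAGA.

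The last two I.I.D. entries of the table are due to Shalev-Shwartz (2016), Allen-Zhu (2018) and Fang et al. (2018). Woodworth and Srebro (2016) prove lower bounds of order $N\sqrt\kappa$ for deterministic algorithms and $N+\sqrt{N\kappa}$ for randomized ones.

Our sampler is an $N$-ary version of the source of Santha and Vazirani (1986). Larsen et al. (2026) study related semi-random questions in learning theory.

## 2 Technical Background

**Definition 2.1.** A sampler is *$\eta$-biased* if, for all $k$ and $j$,

$$\frac{1-\eta}N\le \mathbb P(i_k=j\mid\text{past})\le\frac{1+\eta}N .$$

The probabilities may depend on the functions and on everything before the draw. The algorithm sees the indices but not the probabilities.

We assume throughout that $N\ge2$ and $\eta\le1/10$.

• **SAG and SAGA.** Both methods store a gradient $\nabla f_j(\phi_j)$ for each $j$. Let $g$ be the average of the stored gradients. When $i$ is drawn, they set

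$$e=\nabla f_i(x)-\nabla f_i(\phi_i),\qquad x^+=x-\alpha(g+\theta e),\qquad \phi_i^+=x,\tag{2}$$

so that $g^+=g+e/N$. SAG has $\theta=1/N$ and SAGA has $\theta=1$. The parametrization follows Morin and Giselsson (2019).

• **Initialization.** We start with $\phi_j=x_0$ for all $j$. A given component is missed by $\tau$ consecutive draws with probability at most $e^{-(1-\eta)\tau/N}$. Filling the table, or computing a full gradient, therefore takes $O(N\log N)$ draws in expectation.

• **The Staleness Baseline.** This miss probability is below $e^{-3\tau/(8N)}$, which is all that Lemma 3.1 of Zhu et al. requires. Their Theorems 3.9 and 3.10 consequently apply to every $\eta$-biased sampler.

• **Acceleration.** We use one published reduction.

**Fact 2.2** (Frostig et al., 2015). *Let $f$ be $\mu$-strongly convex, $\lambda\ge2\mu$, and $F_c=f+\frac\lambda2\|\cdot-c\|^2$. Suppose a randomized routine, given any $c$, returns $x$ with*

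$$\mathbb E F_c(x)-\min F_c\le \frac14\Big(\frac{\mu}{2\lambda+\mu}\Big)^{3/2}\big(F_c(c)-\min F_c\big).$$

*Then $O(\sqrt{\lambda/\mu}\log(1/\varepsilon))$ calls reduce the expected gap of $f$ to $\varepsilon$ times its initial value, for $\varepsilon\le1/2$.*

Our routines satisfy this hypothesis conditionally on any past, because Definition 2.1 is preserved by conditioning.

**Paper Outline.** Section 3 treats convex components. Section 4 removes that assumption. Three proofs are deferred to the appendices.

## 3 Analysis and Results for Convex Components

In this section each $f_i$ is convex. The first step derives relations that hold for every outcome of the draw. The second combines them so that the bias is absorbed.

### 3.1 Step 1: Identities That Hold for Every Draw

Let $D_j(u,w)=f_j(u)-f_j(w)-\langle\nabla f_j(w),u-w\rangle$. Convexity and smoothness give

$$\|\nabla f_j(u)-\nabla f_j(w)\|^2\le2LD_j(u,w).\tag{3}$$

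The table defines the affine function $\ell(u)=f(u)-\frac1N\sum_jD_j(u,\phi_j)$. It has gradient $g$ and satisfies $\ell\le f$. We track the non-negative quantities

$$r=f(x)-f^*,\quad s=f^*-\ell(x^*),\quad b_j=D_j(x,\phi_j),\quad b=\frac1N\sum_jb_j=f(x)-\ell(x),$$

$$G=\alpha N\|g\|^2,\qquad P=\frac{NG}2,\qquad A=\frac{\|x-x^*\|^2}{2\alpha}+\theta Ns .$$

Write $\Delta X=X^+-X$. In one-step estimates, $\mathbb E$ is conditional on the past.

**Lemma 3.1** (Pathwise Relations). *For every drawn index $i$ and every $u$,*

$$\langle e,u-x\rangle=D_i(u,\phi_i)-D_i(u,x)-b_i,\tag{4}$$

$$\langle g,x^*-x\rangle=b-r-s,\qquad \langle e,x^*-x\rangle=-N\Delta s-b_i,\tag{5}$$

$$\Delta P=\alpha N\langle g,e\rangle+\tfrac\alpha2\|e\|^2,\tag{6}$$

$$\Delta A\le b-\theta b_i-r-s+\alpha\|g\|^2+2\alpha L\theta^2b_i.\tag{7}$$

*Proof.* Identity (4) follows by expanding the three divergences. The first part of (5) evaluates $\ell(x^*)-\ell(x)$. The second is (4) at $u=x^*$, since $N\Delta s=D_i(x^*,x)-D_i(x^*,\phi_i)$. Identity (6) follows from $g^+=g+e/N$.

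Finally, $\Delta A=\langle g+\theta e,x^*-x\rangle+\theta N\Delta s+\frac\alpha2\|g+\theta e\|^2$. Substituting (5) and using $\|e\|^2\le2Lb_i$ gives (7). ∎

Any non-negative numbers $a_j$ fixed before the draw satisfy

$$\frac{1-\eta}N\sum_ja_j\le\mathbb E\,a_i\le\frac{1+\eta}N\sum_ja_j.\tag{8}$$

For SAGA, this is the only property of the sampler that we use.

### 3.2 Step 2: Building the Lyapunov Functions

For SAGA, (7) and (8) leave an error $\eta b$. This can far exceed $r+s$, so we need a potential that dissipates $b$. We obtain one by *subtracting* the squared distance of an auxiliary point to $x^*$. Auxiliary points of the form $x+cg$ also appear in Schmidt et al. (2017).

**Lemma 3.2** (One-Step Recursion for SAGA). *Let $\theta=1$ and $\alpha\le1/(100L)$. Put $z=x+\alpha Ng$, $r_z=f(z)-f^*$, and*

$$V=3A-\frac{\|z-x^*\|^2}{2\alpha}+3P+(4+3\eta)Nr_z .$$

*Then $\mathbb E\Delta V\le-(r+2s+r_z+G/2)$, and*

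$$\frac{\|x-x^*\|^2}{2\alpha}\le V\le\frac{3\|x-x^*\|^2}{2\alpha}+3Ns+3P+5Nr_z .$$

*Proof.* The upper bound is immediate. The lower bound follows from $P=\|z-x\|^2/(2\alpha)$ and $\|z-x^*\|^2\le2\|x-x^*\|^2+2\|z-x\|^2$.

By (2), $z^+=z-\alpha g=z+(x-z)/N$, whichever index is drawn. Convexity of $f$ and (5) then give

$$N\Delta r_z\le r-r_z,\qquad \Delta\frac{\|z-x^*\|^2}{2\alpha}\ge\langle g,x^*-z\rangle=b-r-s-G.\tag{9}$$

By (7) and (8),

$$\mathbb E\Delta A\le\big(\eta+2\alpha L(1+\eta)\big)b-r-s+G/N.\tag{10}$$

Since $\alpha Ng=z-x$, relations (6), (4) and (3) yield $\Delta P\le D_i(z,\phi_i)-(1-\alpha L)b_i$. The uniform average of $D_j(z,\phi_j)$ is $f(z)-\ell(z)=r_z-r+b-G$. Applying (8) to both terms,

$$\mathbb E\Delta P\le(1+\eta)(r_z-r)-G+(2\eta+\alpha L)b.\tag{11}$$

Combining (9)–(11) with the weights in $V$,

$$\mathbb E\Delta V\le-r-2s-r_z-\Big(2-\frac3N\Big)G-\big(1-9\eta-\alpha L(9+6\eta)\big)b .$$

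The last bracket is positive, and $2-3/N\ge1/2$. ∎

For SAG, the bias acts directly on the momentum $g$, and this restricts the step-size.

**Lemma 3.3** (One-Step Recursion for SAG). *Let $\theta=1/N$ and $\alpha\le1/(100L(1+\eta^2N))$. Put $z=x+\alpha g$, $r_z=f(z)-f^*$ and $w=x-\alpha(N-1)g$. Define $U=U_1+U_2+6U_3$, where*

$$U_1=\frac{\|w-x^*\|^2}{2\alpha}+Ns-\Big(1-\frac1N\Big)P,\qquad U_2=N\big(f^*-\ell(z)\big),\qquad U_3=P+Nr_z .$$

*Then $\mathbb E\Delta U\le-(r+s+G)$, and*

$$\frac{\|x-x^*\|^2}{4\alpha}\le U\le\frac{3\|x-x^*\|^2}{2\alpha}+2Ns+12Nr+10P .$$

*Proof.* By (2), $z^+=x$ and $w^+=w-\alpha(g+e)$. Expand the square in $U_1$ and use (5) and (6). The terms $\alpha(N-1)\langle g,e\rangle$ cancel, leaving

$$\Delta U_1\le b-b_i-r-s+\alpha(N-1)\|g\|^2+\tfrac\alpha2\|g+e\|^2\le b-b_i-r-s+G+2\alpha Lb_i .$$

Since $\ell^+(x)=\ell(x)+b_i/N$ and $\ell(z)=\ell(x)+\alpha\|g\|^2$, we have $\Delta U_2=G-b_i$.

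Write $\mathbb Ee=\nabla f(x)-g+\beta$. Definition 2.1 and (3) give $\|\beta\|^2\le2L\eta^2b$. Convexity gives $N\Delta r_z\le-\alpha N\langle\nabla f(x),g\rangle$. Together with (6),

$$\mathbb E\Delta U_3\le-G+\alpha N\langle g,\beta\rangle+\alpha L(1+\eta)b\le-G/2+\alpha L(\eta^2N+1+\eta)b .$$

Adding the three estimates,

$$\mathbb E\Delta U\le-r-s-G-\big(1-2\eta-\alpha L(8+8\eta+6\eta^2N)\big)b,$$

and the last bracket is positive.

For the lower bound on $U$, use $U_2+Nr_z=N(f(z)-\ell(z))\ge0$ and $\|x-w\|^2\le2\alpha P$. For the upper bound, combine the following:

- $\|w-x^*\|^2/(2\alpha)\le\|x-x^*\|^2/\alpha+2P$.
- $U_2\le Ns+N\langle g,x^*-x\rangle\le Ns+P+\|x-x^*\|^2/(2\alpha)$.
- Smoothness gives $r_z\le2r+L\alpha^2\|g\|^2$, so $6Nr_z\le12Nr+P$. ∎

Strong convexity gives $\|x-x^*\|^2/(2\alpha)\le r/(\alpha\mu)$. Each of $V$ and $U$ is therefore at most $12N+3/(\alpha\mu)$ times its guaranteed expected decrease.

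It remains to bound the initial values. Let $R=\|x_0-x^*\|$ and $t=\alpha LN\le N/100$. Initially $r,s\le LR^2/2$ and $\|g\|\le LR$. Hence

$$2\alpha V_0\le\big(3+3t+3t^2+5t(1+t)^2\big)R^2,\qquad 4\alpha U_0\le(6+28t+20t^2)R^2 .$$

Both are at most $N^3R^2$. This proves the following.

**Theorem 3.4** (SAG/SAGA, Biased Sampling). *Let each $f_i$ be convex and $L$-smooth, let $f$ be $\mu$-strongly convex, and let the sampler be $\eta$-biased with $\eta\le1/10$. Run SAGA with $\alpha\le\frac1{100L}$, or SAG with $\alpha\le\frac1{100L(1+\eta^2N)}$. Then*

$$\mathbb E\|x_k-x^*\|^2\le N^3\Big(1-\frac1{12N+3/(\alpha\mu)}\Big)^k\|x_0-x^*\|^2 .$$

**Main Takeaways.** At the largest allowed step-size, SAGA reaches relative squared error $\varepsilon$ with probability $1-\delta$ in $O((N+\kappa)\log\frac N{\varepsilon\delta})$ iterations. It needs no knowledge of the probabilities, the horizon or $\delta$. For SAG, the factor $N+\kappa$ becomes $N+\kappa+\eta^2N\kappa$.

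### 3.3 Tightness for SAG

On a quadratic, SAG behaves like an oscillator with friction $1/N$. A sampler that modulates its probabilities at twice the oscillation frequency feeds energy into the system. This is the classical mechanism of parametric resonance, and Appendix A makes it rigorous.

**Theorem 3.5** (Instability of SAG). *There is an absolute constant $C$ with the following property. Let $N$ be even, $\kappa\ge2$, $\eta^2N\ge C$, and $\frac C{L\eta^2N}\le\alpha\le\frac1\mu$. There are convex $L$-smooth quadratics on $\mathbb R$, with $\mu$-strongly convex average and $x^*=0$, and an $\eta$-biased sampler, for which SAG behaves as follows. For every $K$ and $x_0\neq0$, with probability at least $1-Ke^{-\eta\sqrt N/C}$,*

$$\max\{|x_{k-1}|,|x_k|\}\ge\frac{e^{k/N}}{3N}|x_0|\qquad\text{for all }1\le k\le K .$$

Smaller step-sizes are slow. Take $f_i(x)=\mu x^2/2$ and $x_0>0$. While the iterates stay in $[x_0/2,x_0]$, each step lowers $x$ by an amount in $[0,\alpha\mu x_0]$. If $\alpha<C/(L\eta^2N)$, halving the distance to $x^*$ thus takes at least $\eta^2N\kappa/(2C)$ steps, in any order.

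**Main Takeaway.** Once $\eta\sqrt N$ is large compared with $\log K$, every constant step-size up to $1/\mu$ either blows up on some instance or needs $\Omega(\eta^2N\kappa)$ iterations on another. No argument based on staleness alone can remove the factor $N\kappa$ for SAG.

### 3.4 Extension to One-Sided Bias and Acceleration

Increasing $\theta$ beyond 1 handles much stronger adversaries.

**Theorem 3.6** (One-Sided Bias). *Let the functions be as in Theorem 3.4. Assume only that $\mathbb P(i_k=j\mid\text{past})\ge\gamma/N$ for a known $\gamma\in(0,1]$. Then (2) with $\theta=2/\gamma$ and $\alpha=\gamma/(8L)$ satisfies*

$$\mathbb E\|x_k-x^*\|^2\le N\Big(1-\frac\gamma{3N+8\kappa}\Big)^k\|x_0-x^*\|^2 .$$

*With acceleration, expected relative gap $\varepsilon$ is reached using an expected $O\big(\gamma^{-1}(N+\sqrt{N\kappa})\log(N\kappa)\log(1/\varepsilon)\big)$ draws.*

*Proof.* We have $2\alpha L\theta^2=\theta/2$ and $(\theta/2)\mathbb Eb_i\ge b$. Also, (3) and $\nabla f(x^*)=0$ give $\|g\|^2\le2Ls$. So (7) yields $\mathbb E\Delta A\le-r-3s/4$. The first claim follows from $A\le(8\kappa r+2Ns)/\gamma$ and $2\alpha A_0\le(1+N/4)R^2$.

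For the second claim, apply Fact 2.2 with $\lambda=\max\{2\mu,L/N\}$. Each $F_c$ has convex components and condition number at most $N+1$. Filling the table at $c$ and running the method to the required accuracy takes an expected $O(\gamma^{-1}N\log(N\kappa))$ draws. ∎

For constant $\gamma$, this matches the randomized lower bound of Woodworth and Srebro (2016) up to logarithms.

## 4 Extension to Non-Convex Components

We now drop convexity of the $f_i$ and allow arbitrary randomized algorithms. After each draw $i_k$, an algorithm may evaluate $f_{i_k}$ and $\nabla f_{i_k}$ at up to $N$ adaptively chosen points. After $K$ draws it returns any point $\hat x$. There is no span assumption, and the dimension is unrestricted. We take $N$ even.

Classical constructions hide the next useful direction in components that are not visited. That cannot work here, because an $\eta$-biased sampler hits any constant fraction of the components in $O(1)$ expected draws. We instead make every direction appear in every component with a random sign. Only the *averages* of these signs identify the useful directions, and a slight bias conceals them.

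### 4.1 Step 1: Hiding a Path in a Tree

Consider the complete binary tree of depth $n$. Write $v^-$ for the parent of a node $v$.

**Lemma 4.1** (Hidden Path). *Let $m,T\ge1$ be integers with $\eta N\ge16m$. Put $n=(T+1)m$ and $K=T\lfloor N/8\rfloor$. There exist a number $\sigma\in[\frac\eta{16m},\frac\eta{8m}]$ and a joint law of*

- *a root-to-leaf path $v_0,\dots,v_n$,*
- *signs $c_{v,i}\in\{\pm1\}$ for all non-root nodes $v$ and all $i\in[N]$, and*
- *indices $i_1,\dots,i_K$,*

*with the following properties.*

*(a) The mean $\frac1N\sum_ic_{v,i}$ equals $\sigma$ for $v\in\{v_1,\dots,v_n\}$ and $0$ for every other $v$.*

*(b) Conditionally on the path and the signs, the indices form an $\eta$-biased sampler.*

*(c) Suppose a randomized procedure knows the indices, adaptively reads signs $c_{v,i_k}$ at step $k$, and finally names some leaves. If it always makes at most $M$ reads and namings in total, it names $v_n$ with probability at most $M2^{-m}$.*

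*Proof.* Draw the following independently: a uniform path, I.I.D. uniform indices, and for each non-root node a uniform sign vector with sum zero.

Split $v_1,\dots,v_n$ into $T+1$ consecutive *segments* of $m$ nodes. Split the steps into $T$ consecutive *windows* of length $\lfloor N/8\rfloor$. Let $W_t$ be the set of indices drawn in window $t$. Regard the final naming as window $T+1$, with $W_{T+1}=\emptyset$.

Put $q=\lfloor\eta N/(16m)\rfloor$. For each node of segment $t$, independently choose a uniform set of $q$ negative signs outside $W_t$ and flip them. This gives (a) with $\sigma=2q/N$.

*Proof of (b).* Consider a node of segment $t$, and a sign vector $c$ with $N/2+q$ positive entries. Let $a_+$ and $a_-$ count the positive and negative entries of $c$ in $W_t$. Given the path and the indices, the node receives $c$ with probability

$$\binom N{N/2}^{-1}\binom{N/2+q-a_+}q\binom{N/2-a_-}q^{-1}.\tag{12}$$

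The middle factor counts the possible flipped sets, and the last is the probability of choosing a given one.

Changing one index in window $t$ changes each of $a_\pm$ by at most one. Both binomials involving $a_\pm$ have the form $\binom yq$ with $y-q\ge N/4$, and $\binom{y+1}q/\binom yq\le1+4q/N$. Thus (12) changes by a factor within $e^{\pm4\sigma}$.

By Bayes' rule, the conditional law of the indices is proportional to the product of (12) over the path. One index affects only $m$ of these factors. So two sequences that differ in one position have probability ratio within $e^{\pm4\sigma m}$, hence within $e^{\pm\eta/2}$.

Summing over the later indices preserves this bound. Therefore $N\,\mathbb P(i_k=j\mid\text{path, signs, past})\in[e^{-\eta/2},e^{\eta/2}]\subset[1-\eta,1+\eta]$.

*Proof of (c).* Define an auxiliary run of the procedure. In window $t$, it receives signs in which only the flips of segments $1,\dots,t-1$ have been made. Up to the end of window $t$, this run is independent of the $m$ left-right choices in segment $t$.

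Call a read or naming in window $t$ *lucky* if its node lies on the path at depth at least $tm$. A lucky operation must match those $m$ choices. So the auxiliary run contains one with probability at most $M2^{-m}$.

Suppose it contains none, and consider a read in window $t$. If the node is off the path or in an earlier segment, the auxiliary answer is the true one. If the node is in segment $t$, the same holds, because $i_k\in W_t$ was not flipped. Nodes in later segments are not read. By induction the two runs coincide, and $v_n$ is not named. ∎

### 4.2 Step 2: Designing the Hard Functions

Give $x$ one coordinate per node. We need each oracle call to reveal only a few signs, however large the query point is. To this end, we use a scale-invariant version of the dead zones of Woodworth and Srebro (2016). For $\zeta>0$, set

$$\psi_v(x)=\tfrac12\big(|x_v-x_{v^-}|-\zeta\|x\|\big)_+^2 .$$

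Call $v$ *active* at $x$ if $\psi_v(x)>0$. For inactive $v$, both $\psi_v(x)$ and $\nabla\psi_v(x)$ vanish.

**Lemma 4.2** (Sparse Links). *At most $6/\zeta^2$ nodes are active at any point. For any signs $c_v$, the function $\sum_vc_v\psi_v$ is $30$-smooth. Each $\psi_v+\zeta\|\cdot\|^2$ is convex.*

*Proof.* Nodes have degree at most three, so

$$\sum_v(x_v-x_{v^-})^2\le6\|x\|^2.\tag{13}$$

This gives the first claim.

Let $v$ be active, and put $h_v=|x_v-x_{v^-}|-\zeta\|x\|$ and $\bar x=x/\|x\|$. The second derivative of $\psi_v$ in a unit direction $u$ is

$$\big(\pm(u_v-u_{v^-})-\zeta\langle\bar x,u\rangle\big)^2-\frac{\zeta h_v}{\|x\|}\big(1-\langle\bar x,u\rangle^2\big).$$

This is at least $-\sqrt2\,\zeta$, since $h_v\le\sqrt2\|x\|$.

By (13) and the first claim, the squared terms sum to at most $12+12$ over the active nodes. For active $v$ we also have $\zeta h_v/\|x\|\le(x_v-x_{v^-})^2/\|x\|^2$, and these terms sum to at most $6$.

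Each $\psi_v$ is $C^1$. It is piecewise $C^2$ along any line that avoids the origin, since its active region is defined by a quadratic inequality. The second-derivative bounds therefore imply the remaining claims, and lines through the origin follow by continuity. ∎

Set $m=\lceil5\log_2(N\kappa)\rceil$ and $\zeta=\kappa^{-2}$, and assume $\eta N\ge16m$. Let $\sigma$ be as in Lemma 4.1; it does not depend on $T$. Put $a=\sigma L/60$, and let $n=(T+1)m$ be the largest multiple of $m$ with $n^2\le a/(16\mu)$.

If $\eta\kappa\ge Cm^3$ for a large constant $C$, then $T\ge1$ and

$$K=T\lfloor N/8\rfloor=\Omega\big(N\sqrt{\eta\kappa}/m^{3/2}\big).$$

With the signs of Lemma 4.1, define

$$f_i(x)=\mu\|x\|^2-x_{v_0}+\frac L{60}\sum_vc_{v,i}\psi_v(x).$$

By Lemma 4.1(a), the average is a chain along the hidden path:

$$f(x)=\mu\|x\|^2-x_{v_0}+a\sum_{l=1}^n\psi_{v_l}(x).$$

By Lemma 4.2, each $f_i$ is smooth with constant $2\mu+L/2\le L$. Since $n\le\sqrt\kappa/30$, we have $2an\zeta\le\mu$, so $f$ is $\mu$-strongly convex.

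Next we show that any good point reveals $v_n$. Put $h=1/(4\mu(n+1))$. The point equal to $2h$ on the path and zero elsewhere has value $-h$. Thus $f^*\le-h$, while $f(0)=0$.

Now let $x_{v_n}\le\zeta\|x\|$, and put $t=x_{v_0}-(n+1)\zeta\|x\|$. Telescoping along the path and applying Cauchy–Schwarz gives $\sum_l\psi_{v_l}(x)\ge t_+^2/(2n)$. Hence

$$f(x)\ge\mu\|x\|^2-(n+1)\zeta\|x\|+\frac{at_+^2}{2n}-t\ge-\frac{(n+1)^2\zeta^2}{4\mu}-\frac n{2a}\ge-\frac h8-\frac h4 .$$

The last step uses $(n+1)^3\zeta^2\le1/8$ and $n^2\le a/(16\mu)$. Such a point has $f(x)-f^*\ge\frac58(f(0)-f^*)$.

Finally, any algorithm defines a procedure as in Lemma 4.1(c). It reads the signs of the active nodes at each query, and it names the leaves $v$ with $\hat x_v>\zeta\|\hat x\|$. The number of operations is

$$M\le(NK+1)\cdot6\kappa^4\le12N^2\kappa^{9/2},$$

so $M2^{-m}\le1/10$. By averaging, for some fixed path and signs the algorithm misses $v_n$ with conditional probability at least $9/10$. By Lemma 4.1(b), the corresponding sampler is $\eta$-biased. We have proved our main result.

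**Theorem 4.3** (Lower Bound, Strongly Convex Case). *There is an absolute constant $C$ with the following property. Suppose $\eta N\ge C\log(N\kappa)$ and $\eta\kappa\ge C\log^3(N\kappa)$. Consider any randomized algorithm that uses at most*

$$\frac{N\sqrt{\eta\kappa}}{C\log^{3/2}(N\kappa)}$$

*draws. There are $L$-smooth components with $\mu$-strongly convex average, and an $\eta$-biased sampler, such that $f(\hat x)-f^*>\frac12(f(0)-f^*)$ with probability at least $9/10$.*

Appendix B proves the corresponding upper bound.

**Theorem 4.4** (Upper Bound, Strongly Convex Case). *For $L$-smooth components with $\mu$-strongly convex average and any $\eta$-biased sampler, expected relative gap $\varepsilon$ can be reached with an expected number of draws*

$$O\Big(\big(N+N\sqrt{(\eta+N^{-1/2})\kappa}\,\big)\log(N\kappa)\log(1/\varepsilon)\Big).$$

**Main Takeaways.** Together with the standard $\Omega(N)$ bound, these theorems identify the complexity as $\tilde\Theta(N+N\sqrt{\eta\kappa})$ for $N^{-1/2}\le\eta\le1/10$. At constant bias, accelerated full-gradient descent is optimal up to logarithms, whereas convex components permit $\tilde O(N+\sqrt{N\kappa})$.

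The hard sampler never observes the algorithm's queries. Moreover, averaged over the random instance, its indices are exactly I.I.D. uniform. The harm comes entirely from a slight correlation between the order and the data.

### 4.3 Extension to Non-Convex Objectives

Lemma 4.1 can also hide a non-convex chain. Appendix C gives the construction.

**Theorem 4.5** (Lower Bound, Non-Convex Case). *There is an absolute constant $C$ with the following property. Put $S=Lr_0/\varepsilon^2$, and suppose $S\ge1$, $\eta N\ge C\log(NS)$ and $\eta S\ge C\log^2(NS)$. Consider any randomized algorithm that uses at most $\eta NS/(C\log^2(NS))$ draws. There are $L$-smooth components with $f(0)-\inf f\le r_0$, and an $\eta$-biased sampler, such that $\|\nabla f(\hat x)\|\ge\varepsilon$ with probability at least $9/10$.*

**Main Takeaway.** Gradient descent needs $O(NS\log N)$ draws, which matches this bound at constant bias up to logarithms. In particular, the $\tilde O(N/K)$ rate of Zhu et al. for the squared gradient norm has the best possible dependence on $N$ and $K$ in this model.

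## 5 Conclusion and Future Work

Convexity of the components determines whether variance reduction tolerates imperfect sampling. With it, the I.I.D. rates survive a constant bias, and SAGA attains its usual rate although SAG does not. Without it, a constant bias leaves no algorithm polynomially faster than full-gradient methods.

Several questions remain open. We did not optimize the threshold $1/10$ for SAGA. Theorems 4.3 and 4.4 differ by logarithmic factors, and they do not match for $\eta\ll N^{-1/2}$. Our hard instances are non-quadratic and have exponentially large dimension, so quadratic or low-dimensional problems may be easier.

## References

- Allen-Zhu, Z. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. *ICML*, 2018.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
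- Csiba, D., Qu, Z., and Richtárik, P. Stochastic dual coordinate ascent with adaptive probabilities. *ICML*, 2015.
- Defazio, A., Bach, F., and Lacoste-Julien, S. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.
- Driggs, D., Liang, J., and Schönlieb, C.-B. On biased stochastic gradient estimation. *JMLR*, 2022.
- Even, M. Stochastic gradient descent under Markovian sampling schemes. *ICML*, 2023.
- Fang, C., Li, C. J., Lin, Z., and Zhang, T. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- Frostig, R., Ge, R., Kakade, S., and Sidford, A. Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization. *ICML*, 2015.
- Larsen, K. G., Pabbaraju, C., and Shetty, A. Learning with monotone adversarial corruptions. arXiv:2601.02193, 2026.
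- Latafat, P., Themelis, A., and Patrinos, P. Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems. *Mathematical Programming*, 2022.
- Morin, M. and Giselsson, P. SVAG: Stochastic variance adjusted gradient descent and biased stochastic gradients. arXiv:1903.09009, 2019.
- Powell, W. and Lyu, H. Stochastic optimization with arbitrary recurrent data sampling. *ICML*, 2024.
- Qian, X., Qu, Z., and Richtárik, P. SAGA with arbitrary sampling. *ICML*, 2019.
- Santha, M. and Vazirani, U. Generating quasi-random sequences from semi-random sources. *JCSS*, 1986.
- Schmidt, M., Le Roux, N., and Bach, F. Minimizing finite sums with the stochastic average gradient. *Mathematical Programming*, 2017.
- Shalev-Shwartz, S. SDCA without duality, regularization, and individual convexity. *ICML*, 2016.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
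- Zhu, F., Heath, R. W., Jr., and Mitra, A. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. *ICML*, 2026. arXiv:2602.05304.

## Appendix A: Proof of Theorem 3.5

Let $C_0\ge1$ be the absolute constant in (14) below. Set $B=40C_0$, $C=2B^2$, and

$$\omega=\max\Big\{\sqrt{\frac{\alpha\mu}N},\ \frac B{\eta N}\Big\},\qquad h=\frac{2N\omega^2}\alpha .$$

The hypotheses give $2\mu\le h\le L$, $\ \omega\le N^{-1/2}\le\eta/B$, and $1/N\le\omega\eta/B$.

**The instance and the sampler.** Take $f_i(x)=hx^2/2$ for $i\le N/2$, and $f_i=0$ otherwise. Put $y=\alpha g/\omega=2\omega\sum_{j\le N/2}\phi_j$. SAG becomes

$$y^+=y+2\omega(x-\phi_i)\mathbf 1\{i\le N/2\},\qquad x^+=x-\omega y^+ .$$

Write $(x,y)=\rho(\cos\varphi,\sin\varphi)$, and let $\xi=\eta\sin2\varphi$. The sampler gives probability $(1+\xi)/N$ to each $i\le N/2$, and $(1-\xi)/N$ to each other index. Then $\mathbb E\Delta y=(1+\xi)(\omega x-y/N)$.

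**The drift.** Define $Y=\log\rho+\frac\eta{16}\sin4\varphi$. Along the vector $(-y,(1+\xi)x)$, the derivative of $\log\rho$ is $\frac\eta4(1-\cos4\varphi)$, and that of $\varphi$ is $1+\xi\cos^2\varphi$. The derivative of $Y$ is therefore

$$\frac\eta4\big(1+\xi\cos4\varphi\cos^2\varphi\big)\ge\frac\eta5 .$$

Let $Z_k=Y_k-k/N$, and let $\tau$ be the first $k$ with $Z_k\le\max_{j\le k}Z_j-1$. For $j\le k<\tau$ we have $\rho_j\le e^{1+\eta/8}\rho_k\le3\rho_k$. So before time $\tau$, every stored point has magnitude at most $3\rho$. It follows that

$$\|\Delta(x,y)\|\le10\omega\rho\le\rho/2,\qquad \mathbb E\Delta(x,y)=\omega\big(-y,(1+\xi)x\big)+O\big((\omega^2+1/N)\rho\big).$$

The gradient of $Y$ is $O(1/\rho)$ and its Hessian is $O(1/\rho^2)$, with absolute constants. Taylor's theorem gives, before time $\tau$,

$$|\Delta Y|\le C_0\omega,\qquad \mathbb E\Delta Y\ge\omega\eta/5-C_0(\omega^2+1/N).\tag{14}$$

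Hence $|\Delta Z|\le2C_0\omega$ and $\mathbb E\Delta Z\ge\omega\eta/8$.

**Concentration.** Set $\lambda=\eta/(32C_0^2\omega)\ge\eta\sqrt N/C$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we get $\mathbb Ee^{-\lambda\Delta Z}\le1$ before time $\tau$.

For each $j<K$, apply the maximal inequality to the supermartingale $\exp(-\lambda(Z_{k\wedge\tau}-Z_{j\wedge\tau}))$, $k\ge j$. A union bound gives $\mathbb P(\tau\le K)\le Ke^{-\lambda}$.

On $\{\tau>K\}$, we have $\rho_k\ge e^{k/N}|x_0|/3$ for all $k\le K$. Finally, $y_k=(x_{k-1}-x_k)/\omega$ and $3/\omega\le N$, so $\rho_k\le N\max\{|x_{k-1}|,|x_k|\}$. ∎

## Appendix B: Proof of Theorem 4.4

We adapt the regularization argument of Shalev-Shwartz (2016). Put $\nu=\eta+N^{-1/2}$. If $\nu>1/20$, accelerated gradient descent with $O(N\log N)$ draws per gradient already gives the bound.

Otherwise, let $\lambda=\max\{2\mu,20L\nu\}$. The components of $F_c$ are $L'$-smooth with $L'=L+\lambda$, and $\lambda\ge10L'\nu$. Run SAGA on $F_c$ from $c$ with $\alpha=1/(\lambda N)$. Let $p$ minimize $F_c$, and put $a=\|x-p\|^2$ and $\bar a=\frac1N\sum_j\|\phi_j-p\|^2$.

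Smoothness and Definition 2.1 give

$$\|\mathbb E(g+e)-\nabla F_c(x)\|\le\eta L'(\sqrt a+\sqrt{\bar a}),\qquad \mathbb E\|g+e\|^2\le7L'^2(a+\bar a).$$

Since $F_c$ is $\lambda$-strongly convex,

$$\mathbb Ea^+\le\Big(1-\frac2N\Big)a+(3\alpha\eta L'+7\alpha^2L'^2)(a+\bar a),\qquad \mathbb E\bar a^+\le\Big(1-\frac{0.9}N\Big)\bar a+\frac aN .$$

We have $3\alpha\eta L'+7\alpha^2L'^2\le0.37/N$. So $a+\bar a$ contracts in expectation by the factor $1-1/(2N)$. An expected $O(N\log(N\kappa))$ draws, including initialization, therefore implement the routine in Fact 2.2. ∎

## Appendix C: Proof of Theorem 4.5

We place a chain in the style of Carmon et al. (2020) on the hidden path. Fix two smooth non-decreasing functions:

- $\Gamma$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$;
- $\Phi$, with values in $[0,4]$, compactly supported derivative, and $\Phi'=1$ on $[-1,1]$.

Take the signs from Lemma 4.1. Let $R=C_1\sqrt n$ for a large absolute constant $C_1$. Interpreting $\Gamma(x_{v_0})$ as the constant $1$, define

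$$H_i(x)=-\sum_vc_{v,i}\,\Gamma(x_{v^-})\Phi(x_v),\qquad \chi(x)=1-\Gamma\Big(\frac{\|x\|}{2R}\Big),$$

$$Q(x)=\tfrac12\sum_v(-x_v)_+^2+\tfrac12\big(\|x\|-R/2\big)_+^2,\qquad F_i=\chi H_i+\sigma Q .$$

**Smoothness and sparsity.** The tree has bounded degree, so $\|\nabla^2H_i\|=O(1)$. Also $H_i(0)$ and $\nabla H_i(0)$ are $O(1)$. On the support of $\chi$, it follows that $|H_i|=O(R^2)$ and $\|\nabla H_i\|=O(R)$. The first two derivatives of $\chi$ are $O(1/R)$ and $O(1/R^2)$, and $Q$ is $2$-smooth. Hence each $F_i$ is $C_2$-smooth for an absolute constant $C_2\ge1$.

An oracle answer involves $c_{v,i}$ only if $\|x\|<2R$ and either $v^-$ is the root or $x_{v^-}>1/2$. It therefore involves at most $2+32R^2$ signs.

**Large gradients.** The average is $F=\sigma(\chi H+Q)$, where $H=-\sum_{l=1}^n\Gamma(x_{v_{l-1}})\Phi(x_{v_l})$. We have $-4n\le H\le0$ and $\|\nabla H\|=O(\sqrt n)$. In particular, $F(0)-\inf F\le4n\sigma$.

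If $\|x\|\ge R$, then $\|\nabla Q\|\ge R/2$, while $\|\nabla(\chi H)\|=O(\sqrt n+n/R)$. So $\|\nabla F(x)\|\ge\sigma$ when $C_1$ is large.

If $\|x\|<R$ and $x_{v_n}<1$, let $l\ge1$ be the first index with $u:=x_{v_l}<1$. Then

$$\frac1\sigma\frac{\partial F}{\partial x_{v_l}}\le-\Phi'(u)-(-u)_++\frac{u_+}2\le-\frac12 .$$

Thus $\|\nabla F(\hat x)\|<\sigma/2$ forces both $\|\hat x\|<R$ and $\hat x_{v_n}\ge1$. When $\|\hat x\|<R$, let the procedure name the at most $R^2$ leaves with $\hat x_v\ge1$. Otherwise it names none.

**Scaling.** Set $f_i(x)=(L\lambda^2/C_2)F_i(x/\lambda)$ with $\lambda=2C_2\varepsilon/(L\sigma)$. These functions are $L$-smooth. Their average has initial gap at most $16C_2n\varepsilon^2/(\sigma L)$, and $\|\nabla f(\hat x)\|\ge\varepsilon$ unless $v_n$ is named.

Take $m=\lceil C_3\log(NS)\rceil$, and let $n=(T+1)m$ be the largest multiple of $m$ not exceeding $\sigma S/(16C_2)$. The gap is then at most $r_0$. Under the hypotheses, $T\ge1$ and $K=\Omega(\eta NS/m^2)$.

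The number of operations is $M=O(N^2S^2)$, so $M2^{-m}\le1/10$ for a large absolute constant $C_3$. Lemma 4.1 and averaging over the instance complete the proof. ∎
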